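\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Draw}{\operatorname{Draw}}
\newcommand{\good}{\mathcal{G}}

\title{Energy-based models can be sampled in time exponential in their gradient complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy-based models with norm-bounded neural energies have good statistical guarantees in high dimensions, but the cost of sampling from them is poorly understood. We determine this cost in terms of Eldan's gradient complexity $D$, the Gaussian width of the set of gradients of the energy. We give an algorithm that samples to total variation error $\epsilon$, and estimates the partition function to relative error $\epsilon$, from $e^{O(D)}\poly(1/\epsilon)$ evaluations of the energy and its gradient. This number does not depend on the dimension, and the reference measure may be Gaussian or a product measure on the cube. For two-layer networks of Barron norm $B$, the cost falls from the standard $e^{O(B^2)}$ to $e^{O(B)}$. The exponent is optimal up to a constant factor, unconditionally in the query model and under Gap-ETH for explicitly given two-layer networks. The main step is to show that randomly placed queries find all the gradients that matter for the distribution.
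\end{abstract}

\section{Introduction}

An energy-based model (EBM) describes a distribution by tilting a simple reference measure $\mu$ on $\R^d$:
\begin{equation}\label{ebm}
P(dx)=\frac1Z\,e^{f(x)}\mu(dx),\qquad Z=\int e^{f}\,d\mu .
\end{equation}
Boltzmann machines, Bayesian posteriors and reward-tilted generative models all have this form. When $f$ is a two-layer network of bounded norm, maximum likelihood learns $P$ without the curse of dimensionality \citep{domingo}. However, evaluating the likelihood requires $Z$, and generating data requires samples from $P$. Both tasks are intractable if the weights are unrestricted \citep{long}. It is therefore natural to ask how their cost grows with the norm that controls the statistical error.

Let $\mu$ be Gaussian and let $f$ have Barron norm $B$. Then $f$ is $B$-Lipschitz, so both importance sampling and Langevin dynamics come with guarantees of order $e^{O(B^2)}$. These methods cannot do better, since a single ReLU can move almost all the mass into a region of Gaussian measure $e^{-\Omega(B^2)}$.

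A network of small norm has more structure than a Lipschitz function: its gradients form a set of Gaussian width at most $B$. \citet{eldan} called this width the \emph{gradient complexity}. He showed that Gibbs measures of low gradient complexity are close, in a transport distance, to mixtures of product measures. That theory does not explain how to find the mixture, and closeness in transport distance does not give accurate samples in total variation. To our knowledge, it has remained open whether low gradient complexity alone makes sampling cheap. The difficulty is that the set of gradients is unknown, and its important elements may occur only in regions that samples from $\mu$ almost never visit.

In this paper we show that the worst-case cost is $e^{\Theta(D)}$ for energies of gradient complexity $D$.

\subsection{Our contributions}
\begin{enumerate}
\item We sample from $P$ and estimate $Z$ with $e^{O(D)}\poly(1/\epsilon)$ queries and a running time linear in $d$. The energy is a black box, and may be nonconvex and nonsmooth. For Gaussian and binary models we also sample in time $e^{O(D)}\poly(d,\log(1/\epsilon))$.
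\item We prove that $e^{\Omega(D)}$ queries are necessary. We also show that methods whose queries stay at the scale of the reference measure need $e^{\Omega(D^2)}$.
\item For two-layer EBMs of any width, we obtain a running time exponential in the Barron norm, together with a matching lower bound under Gap-ETH.
\end{enumerate}

\subsection{Related work}

The study of Gibbs measures through their sets of gradients began with \citet{chatterjeedembo}. It was developed by \citet{eldan}, \citet{eldangross}, \citet{austin} and \citet{augeri20,augeri21}. These works bound the error of the mean-field approximation and prove that mixture decompositions exist. Lemma~\ref{envelope} belongs to this line of work, and we do not claim its mean-field estimate as new. Its proof is close to the convexity arguments of Augeri. The integral that it bounds is the Shtarkov sum of universal coding, whose relation to Gaussian widths and covering numbers is studied by \citet{mourtada}.

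Algorithmic counterparts are known for special energies. \citet{jkm} and \citet{jkr} approximate the free energy of Ising models and bounded-order Markov random fields in the mean-field regime, up to an additive error. The closest work to ours is that of \citet{klr}, who sample from approximately low-rank Ising models by combining variational methods with Markov chains. They obtain the relevant external fields from a spectral decomposition of the interaction matrix. For quadratic energies their bounds can be much better than ours, but a general energy has no such matrix. \citet{glr} analyze simulated tempering for mixtures of translates of a strongly log-concave density. Gradients of the energy are also used to find low-dimensional subspaces in Bayesian inverse problems \citep{zahm}, where the error certificate involves an expectation under $P$ itself.

For general Lipschitz tilts of a Gaussian, the dimension-free guarantees that we know of come from perturbing the log-Sobolev inequality \citep{aida} or from importance sampling \citep{chatterjeediaconis}. Their exponent is quadratic in the Lipschitz constant.

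\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\gamma_d$ for the standard Gaussian measure, and $G$ for a vector with law $\gamma_d$. We put $t_+=\max(t,0)$. The support function and the Gaussian width of a compact set $K$ are
\[
h_K(x)=\max_{v\in K}\ip vx,\qquad w(K)=\E\,h_K(G).
\]
The letter $C$ denotes a universal constant that may change between occurrences. The constants in $O(\cdot)$ and $\poly(\cdot)$ are also universal. Upper bounds on time count operations on real numbers, including evaluations of $\exp$, $\log$, the normal distribution function and its inverse, and draws of uniform random variables.

\section{Background}

\subsection{A primer on linear tilts}
For $v\in\R^d$ define
\[
\Lambda(v)=\log\int e^{\ip vx}\mu(dx),\qquad
\ell_v(x)=\ip vx-\Lambda(v),\qquad
\mu_v=e^{\ell_v}\mu,\qquad m_v=\nabla\Lambda(v).
\]
The probability measure $\mu_v$ is the EBM with linear energy $\ip vx$. It has mean $m_v$ and covariance $\nabla^2\Lambda(v)$. For $\mu=\gamma_d$ it is $N(v,I)$, and for a product measure it is again a product measure.

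A \emph{tilt query} at $v$ returns $\Lambda(v)$, $m_v$ and a sample from $\mu_v$. It takes $O(d)$ operations when $\mu$ is $\gamma_d$ or a product measure on $\{\pm1\}^d$. An \emph{energy query} at $x\in\R^d$ returns $f(x)$, and also $\nabla f(x)$ if it exists.

\subsection{Gradient complexity and neural networks}\label{nets}
For a Lipschitz function $f$, let $K(f)$ be the closed convex hull of the origin and the gradients of $f$. The gradient complexity of $f$ is $w(K(f))$. A compact convex set $K\ni0$ contains $K(f)$ if and only if
\begin{equation}\label{lip}
f(x)-f(y)\le h_K(x-y)\qquad\text{for all }x,y.
\end{equation}
One direction follows by mollifying $f$, and the other by differentiating.

Let $\sigma$ be a $1$-Lipschitz activation. The Barron norm of a two-layer network \citep{barron,bach} is defined here by
\[
f(x)=\sum_{j}a_j\,\sigma(\ip{w_j}{x}+b_j),\qquad B=\sum_j|a_j|\,|w_j| .
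\]
The biases are not counted. Inequality \eqref{lip} holds for $K=\sum_j|a_j|[-w_j,w_j]$, so the gradient complexity is at most $B$. The same holds at infinite width, with integrals in place of sums. For a deep network $f(x)=g(Wx)$, the gradient complexity is at most $\operatorname{Lip}(g)\,\E|WG|\le\operatorname{Lip}(g)\|W\|_F$.

\section{Problem and main results}
We make one assumption on the reference measure and one on the energy.

\begin{assumption}\label{ref}
The function $\Lambda$ is finite, and $\nabla^2\Lambda(v)\preceq I$ for every $v\in\R^d$.
\end{assumption}

This holds for $\gamma_d$ and for all product measures on $[-1,1]^d$. By the Brascamp--Lieb inequality, it also holds for all $1$-strongly log-concave measures.

\begin{assumption}\label{energy}
The energy $f:\R^d\to\R$ satisfies \eqref{lip} for a compact convex set $K\ni0$ with $w(K)\le D$, where $D\ge1$.
\end{assumption}

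The algorithm is given $D$, but it is not given $K$.

\subsection{General results}

\begin{prop}[Sampling and partition function]\label{main}
Suppose that Assumptions \ref{ref} and \ref{energy} hold, and let $0<\epsilon<1/2$. There is an algorithm that returns $\widehat X\in\R^d$ and $\widehat Z>0$ such that
\[
TV(\operatorname{Law}(\widehat X),P)\le\epsilon,\qquad
\Pr\big(|\widehat Z/Z-1|>\epsilon\big)\le\epsilon .
\]
It uses $e^{O(D)}\poly(1/\epsilon)$ energy and tilt queries, and $d\,e^{O(D)}\poly(1/\epsilon)$ further operations.

If an oracle for linear optimization over $K$ is also available, the same bounds hold using only values of $f$ on the support of $\mu$. In that case each call to the oracle counts as a query.
\end{prop}

The algorithm uses a subroutine $\Draw(H)$, described in Appendix~\ref{search}. For a compact convex set $H$ with $0\in H\subseteq K$, it returns a random point of $H$. This point lies within distance $\sqrt D$ of any prescribed point of $H$ with probability at least $e^{-CD}$. After increasing $D$ by $\log(5/\epsilon^2)$, we choose integers $S=O(D)$ and $T,n,N=e^{O(D)}$, and proceed as follows.

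\begin{enumerate}
\item \textbf{Collect gradients.} Start with $H=\{0\}$, and repeat the following \emph{probe} $T$ times. Draw $V=\Draw(H)$, a uniform $s\in\{1,\dots,S\}$ and a fresh Gaussian vector $G$. Then set
\[
H\leftarrow\conv\big(H\cup\{\nabla f(m_V+sG)\}\big).
\]
\item \textbf{Build a proposal.} Draw $V_1,\dots,V_n$ independently from $\Draw(H)$. Set $q=\frac1n\sum_ie^{\ell_{V_i}}$ and $Q=q\mu$.
\item \textbf{Reweight.} Draw $X_1,\dots,X_N$ independently from $Q$, and set $W_i=e^{f(X_i)}/q(X_i)$. Return $\widehat Z=\frac1N\sum_iW_i$, and return $\widehat X=X_i$ with probability proportional to $W_i$.
\end{enumerate}

For the two most common reference measures, high accuracy is inexpensive.

\begin{prop}[High-accuracy sampling]\label{high}
Let $\mu$ be $\gamma_d$ or a product measure on $\{\pm1\}^d$, and suppose that Assumption~\ref{energy} holds. Then $P$ can be sampled to total variation error $\epsilon$ with $e^{O(D)}\poly(d,\log(1/\epsilon))$ queries and operations.
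\end{prop}

A smaller budget still gives an estimate of the free energy.

\begin{prop}[Coarse estimation]\label{coarse}
Let $\mu=\gamma_d$, suppose that Assumption~\ref{energy} holds, and let $1\le\tau\le D$. With $e^{O(\tau)}$ queries, one can estimate $\log Z$ to additive error $CD^2/\tau$ with probability at least $3/4$.
\end{prop}

The next result shows that the exponent in Proposition~\ref{main} has the right order. It also explains why the first step must query points far from typical samples of $\mu$.

\begin{prop}[Query lower bounds]\label{lower}
Consider an algorithm that makes at most $N$ energy queries and has total variation error at most $1/4$ for every energy satisfying Assumption~\ref{energy}, where $D\ge40$.
\begin{enumerate}
\item If $\mu=\gamma_d$ and $d=\lfloor D/40\rfloor$, then $N+1\ge\frac12e^{d/8}$.
\item Let $\mu=\gamma_d$. Suppose that, on the input $f\equiv0$, the first coordinate $Y$ of each query point and of the output satisfies $\Pr(Y\ge t)\le e^{-t^2/(2\rho^2)}$ for all $t\ge0$. Then $N+1\ge\frac12e^{D^2/(32\rho^2)}$.
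\item Let $\mu$ be uniform on $\{\pm1\}^d$ with $d=\lfloor D^2/4\rfloor$. If all query points and the output lie in $[-1,1]^d$, then $N+1\ge\frac12e^{d/8}$.
\end{enumerate}
The hard energies in parts 2 and 3 consist of a single ReLU.
\end{prop}

Part 2 applies with $\rho^2=2$ to importance sampling from $\gamma_d$. It also applies to the unadjusted and Metropolis-adjusted Langevin algorithms started from $\gamma_d$ with step size at most one, and to annealing along the path $e^{tf}\gamma_d$ with these kernels.

\subsection{Examples}

\textbf{Two-layer energies:} When the weights are given explicitly, a query lower bound no longer applies. We use instead the randomized Gap Exponential Time Hypothesis, or Gap-ETH \citep{dinur,manurangsi}. It asserts that there are constants $c_0,C_0,\delta_0>0$ for which the following problem has no bounded-error algorithm running in time $O(2^{c_0d})$. Given a 3-CNF formula with $d$ variables and at most $C_0d$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least a $\delta_0$ fraction of the clauses.

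\begin{prop}[Complexity of two-layer EBMs]\label{twolayer}
Let $\mu$ be $\gamma_d$ or the uniform measure on $\{\pm1\}^d$. Let $f$ be a two-layer ReLU network with $k$ neurons and Barron norm at most $B$, where $B\ge1$.
\begin{enumerate}
\item One can sample $P$ to total variation error $\epsilon$ in time $e^{O(B)}\,k\,\poly(d,\log(1/\epsilon))$. One can estimate $Z$ to relative error $\epsilon$, with probability $1-\epsilon$, in time $e^{O(B)}\,kd\,\poly(1/\epsilon)$.
\item Under Gap-ETH there is $c>0$ such that no randomized Turing machine performs either task for $\epsilon=1/4$ in time $e^{cB}\poly(k,d)$. This holds even if the weights are bounded integers and only the signs of the sample's coordinates are required.
\end{enumerate}
\end{prop}

The upper bound holds for any $1$-Lipschitz activation that can be evaluated together with its derivative. With $\sigma=\log\cosh$, it covers restricted Boltzmann machines with binary or unit-variance Gaussian visible units.

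\medskip\noindent
\textbf{Gibbs measures on the cube:} In the setting of \citet{eldan}, the energy is defined only on $\{\pm1\}^d$. Let $K\ni0$ be a compact convex set containing its discrete gradients. On $[-1,1]^d$, the gradients of the multilinear extension are averages of discrete gradients. Hence \eqref{lip} holds on the cube, and
\[
x\mapsto\min_{y\in\{\pm1\}^d}\big[f(y)+h_K(x-y)\big]
\]
extends $f$ to a function satisfying \eqref{lip} on $\R^d$. The last part of Proposition~\ref{main} never evaluates this extension outside the cube. Thus, if $w(K)=o(d)$ and linear optimization over $K$ is efficient, the measure can be sampled to any fixed accuracy with $e^{o(d)}$ evaluations of $f$ and operations.

\section{Conclusion}
We have shown that energies of gradient complexity $D$ can be sampled with $e^{O(D)}$ queries in every dimension, and that the order of this exponent is optimal. For two-layer EBMs, the Barron norm therefore controls the cost of sampling as well as the statistical error.

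The constant in our exponent is large, and we have not tried to optimize it. The lower bounds concern the worst case over each class, and particular energies can be much easier. The lower bound for one hidden layer is conditional, because our unconditional example has two. It would be interesting to know whether a standard Markov chain, such as simulated tempering applied to both the energy and the Gaussian reference, also achieves $e^{O(D)}$.

\appendix

\section{Properties of the tilts and the model density}\label{properties}

Assumptions \ref{ref} and \ref{energy} hold throughout Appendices \ref{properties}--\ref{sampling}. The standard facts (F1)--(F4) that we use are stated in Appendix~\ref{facts}.

Since $0\in K$, every $v\in K$ satisfies $|v|/\sqrt{2\pi}=\E\ip vG_+\le D$. Hence
\begin{equation}\label{radius}
|v|\le3D\qquad(v\in K).
\end{equation}
Let $R(v,u)=\Lambda(v)-\Lambda(u)-\ip{m_u}{v-u}$. Because $\Lambda$ is convex and $\nabla\Lambda$ is $1$-Lipschitz,
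\begin{equation}\label{bregman}
\ell_v(x)-\ell_u(x)=\ip{v-u}{x-m_u}-R(v,u),\qquad
\tfrac12|m_v-m_u|^2\le R(v,u)\le\tfrac12|v-u|^2 .
\end{equation}

For a compact convex set $H$, put $\ell_H(x)=\max_{u\in H}\ell_u(x)$. If $u$ attains this maximum, first-order optimality gives
\begin{equation}\label{foc}
h_H(x-m_u)=\ip u{x-m_u}=\ell_H(x)-\ell_u(m_u).
\end{equation}
Let $v(x)$ be the maximizer of smallest norm for $H=K$. Define the mean-field value
\[
M=\max_{u\in K}\big[f(m_u)-\ell_u(m_u)\big].
\]
Finally, let $\|\cdot\|_*$ be the support function of the symmetric set $(K-K)\cap\{|u|\le\sqrt D\}$. This set has width at most $2D$. By the formula for the support function of an intersection,
\begin{equation}\label{split}
\|z\|_*=\min_{z=z_1+z_2}\big[h_K(z_1)+h_K(-z_1)+\sqrt D\,|z_2|\big].
\end{equation}

\begin{lemma}\label{envelope}
We have $f(x)\le M+\ell_K(x)$ for all $x$. Moreover,
\[
\int\exp\big(\ell_K(x)+\|x-m_{v(x)}\|_*\big)\,\mu(dx)\le e^{CD}
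\qquad\text{and}\qquad|\log Z-M|\le CD .
\]
\end{lemma}
\begin{proof}
Let $v=v(x)$. By \eqref{lip} and \eqref{foc},
\[
f(x)\le f(m_v)+h_K(x-m_v)=f(m_v)-\ell_v(m_v)+\ell_K(x)\le M+\ell_K(x).
\]

By (F1), $K$ has a $\sqrt D$-net $\mathcal N\subseteq K$ with at most $e^{CD}$ points. Choose $u\in\mathcal N$ with $|u-v|\le\sqrt D$. Then \eqref{bregman} gives
\[
\ell_K(x)\le\ell_u(x)+\|x-m_u\|_*,\qquad
\|x-m_v\|_*\le\|x-m_u\|_*+D .
\]
The integral is therefore at most
\[
e^D\sum_{u\in\mathcal N}\E_{X\sim\mu_u}e^{2\|X-m_u\|_*}.
\]
Under $\mu_u$ we have $\log\E e^{\ip\theta{X-m_u}}=R(u+\theta,u)\le|\theta|^2/2$. Thus (F2) bounds each term by $e^{CD}$, which proves the bound on the integral. Together with the first claim, it gives $\log Z\le M+CD$.

For the reverse inequality, let $u$ attain $M$. Jensen's inequality, \eqref{lip} and (F2) give
\[
\log Z\ge\E_{\mu_u}[f-\ell_u]\ge f(m_u)-\E_{\mu_u}h_K(m_u-X)-\ell_u(m_u)\ge M-CD.\qedhere
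\]
\end{proof}

\begin{lemma}\label{typical}
There is a universal constant $a\ge12$ such that the set
\[
\good=\big\{x:\ f(x)\ge M+\ell_K(x)-aD,\quad\|x-m_{v(x)}\|_*\le aD\big\}
\]
satisfies $P(\good^c)\le e^{-D}$.
\end{lemma}
\begin{proof}
If $x$ violates either condition, then
\[
f(x)\le M+\ell_K(x)+\|x-m_{v(x)}\|_*-aD .
\]
For the second condition this uses $f\le M+\ell_K$. Integrating and applying Lemma~\ref{envelope} gives $P(\good^c)\le e^{(C-a)D}$.
\end{proof}

We fix this value of $a$. A compact convex set $H$ with $0\in H\subseteq K$ is called \emph{complete} if
\[
\ell_K(x)-\ell_H(x)\le a^2D\qquad\text{for all }x\in\good .
\]
The set $K$ is complete, and a complete set remains complete when it is enlarged within $K$.

\section{High-level proof sketch}
\textbf{Step 1: a complete set suffices.} On $\good$, the density $dP/d\mu$ agrees with $e^{\ell_K}$ up to a factor $e^{O(D)}$. If $H$ is complete, we can replace $K$ by $H$, and then by a net of $H$. The resulting mixture of tilts is a proposal whose normalized importance weights are at most $e^{O(D)}$ on $\good$.

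\medskip\noindent
\textbf{Step 2: an incomplete set can be enlarged.} Suppose that $\ell_K-\ell_H$ equals $\kappa\gg D$ at a point of $\good$. We find a segment of length $O(\sqrt\kappa)$, starting at the mean of a tilt from $H$, along which $f$ rises by about $\kappa$ more than gradients in $H$ would allow. Gaussian smoothing at scale $s$ changes $f$ by at most $sD$, so this excess survives for $s$ of order $\kappa/D$. Moving the center of such a Gaussian across the segment costs only
\[
\exp\big(O(\kappa/s^2)\big)=\exp\big(O(D^2/\kappa)\big)\le e^{O(D)}.
\]
Hence a probe finds a gradient far from $H$ with probability $e^{-O(D)}$. By Sudakov's inequality, this can happen only $e^{O(D)}$ times.

\section{Proofs for the gradient search}\label{search}

Let $H$ be compact and convex with $0\in H\subseteq K$. We define $\Draw(H)$ as follows. Put $J=\lceil\log_4(9D)\rceil$, $U_J=0$ and $s_j=4^{j-1}/8$. For $j=J,\dots,1$, draw $z_j\sim N(U_j,s_j^2I)$ and compute $U_{j-1}\in H$ such that
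\begin{equation}\label{projection}
|U_{j-1}-z_j|^2\le\dist(z_j,H)^2+D/2 .
\end{equation}
Return $U_0$. By \eqref{radius} and (F4), each round needs $O(D)$ linear optimizations over $H$.

\begin{lemma}\label{draw}
For every $u\in H$, we have $\Pr\big(|\Draw(H)-u|\le\sqrt D\big)\ge e^{-CD}$.
\end{lemma}
\begin{proof}
By \eqref{radius}, $|U_J-u|^2\le4^JD$. Condition on a history for which $|U_j-u|^2\le4^jD$, and let
\[
A=\{z:\ h_{K-u}(z-u)\le2s_jD\}.
\]
The variable $h_{K-u}(G)$ is nonnegative and has mean at most $D$. By Markov's inequality, $A$ has probability at least $1/2$ under $N(u,s_j^2I)$. Then (F3) gives
\[
\Pr(z_j\in A)\ge\tfrac14\exp(-4^jD/s_j^2)=\tfrac14\exp(-256D/4^{j-1}).
\]
By \eqref{projection}, $|U_{j-1}-z_j|^2\le|u-z_j|^2+D/2$. If $z_j\in A$, expanding the square yields
\[
|U_{j-1}-u|^2\le2\ip{U_{j-1}-u}{z_j-u}+D/2\le4s_jD+D/2\le4^{j-1}D .
\]
All $J$ rounds therefore succeed with probability at least $4^{-J}e^{-342D}\ge e^{-CD}$.
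\end{proof}

Set $S=\lceil(a+3)D\rceil$. The query point of a probe has a density, so $f$ is almost surely differentiable there, and its gradient belongs to $K$.

\begin{lemma}\label{probe}
If $H$ is not complete, then a probe satisfies
\[
\Pr\Big(\dist\big(\nabla f(m_V+sG),H\big)\ge\sqrt D\Big)\ge e^{-CD}.
\]
\end{lemma}
\begin{proof}
Choose $x\in\good$ with $\kappa:=\ell_K(x)-\ell_H(x)>a^2D$. Let $v=v(x)$, and let $u\in H$ attain $\ell_H(x)$. By \eqref{bregman},
\begin{equation}\label{gap}
\kappa=\ip{v-u}{x-m_v}+R(u,v).
\end{equation}
The first term is nonnegative by \eqref{foc}. Consequently
\begin{equation}\label{means}
|m_v-m_u|\le\sqrt{2\kappa}.
\end{equation}
We also have $|v-u|\le6D$, so $(v-u)/(6\sqrt D)$ belongs to the set defining $\|\cdot\|_*$. Hence \eqref{gap} gives
\[
\kappa\le6aD^{3/2}+18D^2\le(6a+18)D^2.
\]
Since $\kappa>144D$, there is an integer $s_0\le S$ with $\kappa/(16D)\le s_0\le\kappa/(8D)$.

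\medskip\noindent
\emph{A short segment with excess growth.} By \eqref{foc}, the definition of $M$, and the fact that $x\in\good$,
\[
f(x)-f(m_u)-h_H(x-m_u)=f(x)-\ell_H(x)-\big[f(m_u)-\ell_u(m_u)\big]\ge\kappa-aD .
\]
Use \eqref{split} to write $x-m_v=z_1+z_2$ with
\[
h_K(z_1)+h_K(-z_1)\le aD,\qquad|z_2|\le a\sqrt D\le\sqrt\kappa .
\]
Let $y=x-z_1$ and $\xi=y-m_u$. By \eqref{means}, $|\xi|\le\frac52\sqrt\kappa$. Furthermore, $f(y)\ge f(x)-h_K(z_1)$ and $h_H(\xi)\le h_H(x-m_u)+h_K(-z_1)$. It follows that
\[
f(y)-f(m_u)-h_H(\xi)\ge\kappa-2aD\ge\tfrac34\kappa .
\]

\medskip\noindent
\emph{Smoothing.} Let $F(z)=\E f(z+s_0G)$. By \eqref{lip}, $|F-f|\le s_0D\le\kappa/8$ everywhere. Thus $F(y)-F(m_u)\ge h_H(\xi)+\kappa/2$. By the mean value theorem, some $z$ on the segment $[m_u,y]$ satisfies
\[
\E\ip{\nabla f(z+s_0G)}{\xi}\ge h_H(\xi)+\kappa/2 .
\]
Every vector $g$ satisfies $\ip g\xi\le h_H(\xi)+|\xi|\dist(g,H)$. Therefore
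\[
\E\dist\big(\nabla f(z+s_0G),H\big)\ge\sqrt\kappa/5\ge2\sqrt D .
\]
The distance inside the expectation is at most $3D$, by \eqref{radius} and $0\in H$. Hence the set
\[
A=\{z':\ \dist(\nabla f(z'),H)\ge\sqrt D\}
\]
has probability at least $1/(3\sqrt D)$ under $N(z,s_0^2I)$.

\medskip\noindent
\emph{Hitting this set.} By Lemma~\ref{draw}, with probability at least $e^{-CD}/S$ the probe chooses $s=s_0$ and a point $V$ with $|V-u|\le\sqrt D$. In that case $|m_V-z|\le\sqrt D+|\xi|\le3\sqrt\kappa$. By (F3), the conditional probability that $m_V+s_0G\in A$ is at least
\[
\frac1{9D}\exp\Big(-\frac{9\kappa}{s_0^2}\Big)
\ge\frac1{9D}\exp\Big(-\frac{2304D^2}{\kappa}\Big)
\ge\frac{e^{-16D}}{9D}.\qedhere
\]
\end{proof}

\begin{lemma}\label{complete}
For a suitable $T=e^{O(D)}$, the first step of the algorithm produces a complete set with probability at least $1-e^{-D}$.
\end{lemma}
\begin{proof}
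Call a probe successful if its gradient is at distance at least $\sqrt D$ from the current set $H$. The gradients of successful probes form a $\sqrt D$-separated subset of $K$. By (F1), there are at most $e^{CD}$ of them in any run.

Let $p$ be the probability that the final set is incomplete. Since $H$ only grows, it is incomplete before each probe with probability at least $p$. By Lemma~\ref{probe}, the expected number of successful probes is at least $Tpe^{-CD}$. Hence $p\le e^{2CD}/T$.
\end{proof}

\section{Proofs for sampling and estimation}\label{sampling}

\begin{lemma}\label{proposal}
Let $H$ be complete. For a suitable $n=e^{O(D)}$, with probability at least $1-e^{-D}$ the proposal satisfies $dP/dQ\le e^{CD}$ on $\good$.
\end{lemma}
\begin{proof}
By (F1), $H$ has a $\sqrt D$-net of size $e^{CD}$. By Lemma~\ref{draw}, a given point of this net is farther than $\sqrt D$ from every $V_i$ with probability at most $\exp(-ne^{-CD})$. For a suitable $n=e^{O(D)}$, a union bound shows that the $V_i$ form a $2\sqrt D$-net of $H$ with probability at least $1-e^{-D}$.

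Assume this event, and let $x\in\good$. Put $v=v(x)$, let $u\in H$ attain $\ell_H(x)$, and choose $i$ with $|V_i-u|\le2\sqrt D$. The argument for \eqref{means}, together with completeness, gives $|m_v-m_u|\le a\sqrt{2D}$. By \eqref{bregman},
\begin{align*}
\ell_{V_i}(x)-\ell_H(x)
&=\ip{V_i-u}{x-m_v}+\ip{V_i-u}{m_v-m_u}-R(V_i,u)\\
&\ge-2aD-2\sqrt2\,aD-2D .
\end{align*}
Thus $q(x)\ge n^{-1}e^{\ell_K(x)-CD}$. On the other hand, Lemma~\ref{envelope} gives $e^{f(x)}/Z\le e^{\ell_K(x)+CD}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
Assumption~\ref{energy} remains true when $D$ is increased by $\log(5/\epsilon^2)$. We may therefore assume that $5e^{-D}\le\epsilon^2$, at the price of a factor $\poly(1/\epsilon)$.

By Lemmas \ref{complete} and \ref{proposal}, with probability at least $1-2e^{-D}$ we have $dP/dQ\le e^{CD}$ on $\good$. Condition on such a proposal. The variables $W_i/Z=(dP/dQ)(X_i)$ are independent and have mean one. We split each of them according to whether $X_i\in\good$, as in the truncation argument of \citet{chatterjeediaconis}. The part on $\good$ has variance at most $e^{CD}$, and the other part is nonnegative with mean $P(\good^c)$. By Lemma~\ref{typical}, for a suitable $N=e^{O(D)}$,
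\[
\E|\widehat Z/Z-1|\le\sqrt{e^{CD}/N}+2P(\good^c)\le3e^{-D}.
\]
For a measurable set $A$, put $\widehat Z(A)=\frac1N\sum_iW_i\mathbf 1_A(X_i)$. Then $0\le\widehat Z(A)\le\widehat Z$, and so
\[
|\Pr(\widehat X\in A)-P(A)|
=\Big|\E\Big[\frac{\widehat Z(A)}{\widehat Z}-\frac{\widehat Z(A)}{Z}\Big]\Big|
\le\E|\widehat Z/Z-1| .
\]
After removing the conditioning, the total variation error is at most $5e^{-D}\le\epsilon$. By Markov's inequality, the estimate of $Z$ fails with probability at most $2e^{-D}+3e^{-D}/\epsilon\le\epsilon$.

The set $H$ is the convex hull of at most $T+1$ stored vectors, so a linear optimization over it costs $O(Td)$ operations. An evaluation of $q$ costs $O(nd)$. This gives the stated running time. If we can optimize over $K$, we omit the first step and take $H=K$. The energy is then evaluated only at $X_1,\dots,X_N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{high}]
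We use the reduction from sampling to approximate counting of \citet{jvv}.

Suppose first that $\mu=\gamma_d$. Since $f$ is $3D$-Lipschitz, Gaussian concentration gives $\int(dP/d\mu)^2d\mu\le e^{18D^2}$. By the Cauchy--Schwarz inequality, the box $A_0=[-r,r]^d$ with $r=C\sqrt{D^2+\log(d/\epsilon)}$ has $P(A_0^c)\le\epsilon/3$. Bisect $A_0$ one coordinate at a time until all boxes have diameter at most $1/(6D)$. This defines a binary tree of depth $t=O(d\log(dDr))$, and $f$ varies by at most $1/2$ on each leaf. For a product measure on the cube, use instead the tree of depth $t=d$ that fixes the coordinates in turn, omitting nodes of measure zero.

For every node $A$, the measure $\mu(\cdot\mid A)$ is an explicit product measure that satisfies Assumption~\ref{ref}. In the Gaussian case this follows from the Brascamp--Lieb inequality. By Proposition~\ref{main} and a median of independent runs, we can estimate $Z(A)=\int_Ae^fd\mu$ within a factor $e^{1/(10t)}$, with failure probability $\delta$, at cost $e^{O(D)}\poly(d,t)\log(1/\delta)$. Attach one such estimate $\widehat Z(A)$ to every node, computing it only when it is needed.

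Suppose that all the estimates are accurate. Walk down the tree, choosing each child with probability proportional to its estimate. The probability $\pi(A)$ of reaching a leaf $A$ is known, and it is within a factor $e^{1/5}$ of $Z(A)/Z(A_0)$. Draw $X\sim\mu(\cdot\mid A)$ and accept it with probability
\[
\frac{e^{f(X)}\mu(A)}{3\,\pi(A)\widehat Z(A_0)}
\in\big[\tfrac13e^{-4/5},\ \tfrac13e^{4/5}\big]\subset\big[\tfrac17,1\big].
\]
An accepted point has exactly the law $P(\cdot\mid A_0)$. Among $O(\log(1/\epsilon))$ attempts, one is accepted with probability at least $1-\epsilon/3$.

In the actual run we cap the acceptance probability at one. We couple it with a run in which each inaccurate estimate is replaced by the true value. Only $O(t\log(1/\epsilon))$ estimates are used, so the two runs agree with probability at least $1-\epsilon/3$ if $\delta=\epsilon/(Ct\log(1/\epsilon))$.
\end{proof}

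\begin{proof}[Proof of Proposition~\ref{coarse}]
For $\mu=\gamma_d$ we have $M=\max_{u\in K}[f(u)-|u|^2/2]$. Let $s=D/\tau$ and $\tilde f(x)=s^{-2}f(sx)$. This energy satisfies Assumption~\ref{energy} with the set $K/s$ and the bound $\tau$, and its mean-field value is $M/s^2$. Let $\tilde Z$ be its partition function. Applying Lemma~\ref{envelope} to both energies gives
\[
|s^2\log\tilde Z-\log Z|\le Cs^2\tau+CD\le CD^2/\tau .
\]
It remains to apply Proposition~\ref{main} to $\tilde f$ with $\epsilon=1/4$, which adds an error of at most $s^2\le D^2/\tau$.
\end{proof}

\section{Lower bounds and proofs for the examples}

\begin{proof}[Proof of Proposition~\ref{lower}]
Suppose that $f$ vanishes outside a closed set $A$ and that $Z\ge4$. Then $P(A)\ge3/4$, so the output must lie in $A$ with probability at least $1/2$. The runs on $f$ and on the zero energy agree until a query enters $A$. Hence, \emph{in the run on the zero energy}, some query point or the output lies in $A$ with probability at least $1/2$. We apply this observation three times. For $\mu=\gamma_d$ we also use the following consequence of Jensen's inequality:
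\begin{equation}\label{jensen}
\log Z\ge\E f(u+G)-|u|^2/2\qquad(u\in\R^d).
\end{equation}

For part 1, the Gilbert--Varshamov bound gives a set $\mathcal C\subseteq\{\pm9\}^d$ of at least $e^{d/8}$ points, any two of which differ in at least $d/4$ coordinates. For $u\in\mathcal C$ let
\[
f_u(x)=40\,(2d-\|x-u\|_1)_+ .
\]
This is a ReLU network with two hidden layers. Its gradients lie in $[-40,40]^d$, which has width at most $40d\le D$. Since $\E\|G\|_1\le0.8d$, inequality \eqref{jensen} gives $\log Z\ge48d-40.5d\ge\log4$. The points of $\mathcal C$ are at $\ell^1$ distance at least $4.5d$ from each other, so the supports of the $f_u$ are disjoint. A run meets at most $N+1$ of these supports, and so $N+1\ge|\mathcal C|/2$.

For part 2, take $f(x)=D(x_1-D/4)_+$. Applying \eqref{jensen} at $u=De_1$ gives $\log Z\ge D^2/4$. By a union bound, $(N+1)e^{-D^2/(32\rho^2)}\ge1/2$.

For part 3, take $f_u(x)=4(\ip ux-d/2)_+$ with $u\in\{\pm1\}^d$. Its gradient complexity is $4\sqrt{d/(2\pi)}\le D$, and $Z\ge2^{-d}e^{2d}\ge4$. For fixed $x\in[-1,1]^d$ and uniformly random $u$, Hoeffding's inequality gives $\Pr(\ip ux\ge d/2)\le e^{-d/8}$. Averaging over $u$ yields $(N+1)e^{-d/8}\ge1/2$.
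\end{proof}

\begin{proof}[Proof of Proposition~\ref{twolayer}]
An energy query costs $O(kd)$ operations. Part 1 therefore follows from Section~\ref{nets} and Propositions \ref{main} and \ref{high}.

For part 2, take a Gap-ETH instance with $m\le C_0d$ clauses. We may assume that every clause has three literals, with repetitions allowed, and that every variable occurs, so that $d\le3m$. Represent the literals of a clause by linear functions $t_1,t_2,t_3$ of the form $\pm x_j$, with positive values meaning true. For a positive integer $\lambda$, define
\[
f(x)=-\lambda\sum_{\text{clauses}}\Big[(-t_1-t_2-t_3-1)_++\sum_{i=1}^3\big||t_i|-1\big|\Big].
\]
We have $||t|-1|=1-t_+-(-t)_++2(t-1)_++2(-t-1)_+$. Thus $f$ is a two-layer network with $O(m)$ neurons and Barron norm at most $21\lambda m$.

Every bracket is nonnegative. If the signs of $x$ violate a clause, then its bracket is at least
\[
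\Big(\sum_i|t_i|-1\Big)+\Big(3-\sum_i|t_i|\Big)=2 .
\]
Let $A$ be the set of points whose signs violate at least $\delta_0m$ clauses. It follows that
\[
\int_Ae^fd\mu\le e^{-2\lambda\delta_0m}.
\]

If $x^*\in\{\pm1\}^d$ satisfies the formula, then $f(x^*)=0$, and $f\ge-6m$ on the box $\|x-x^*\|_\infty\le1/\lambda$. Both reference measures give this box mass at least $(10\lambda)^{-d}$. Hence
\[
Z\ge e^{-6m}(10\lambda)^{-3m}.
\]
Fix $\lambda$, depending only on $\delta_0$, such that $2\lambda\delta_0\ge9+3\log(10\lambda)$. The lower bound on $Z$ then exceeds the upper bound on $\int_Ae^fd\mu$ by a factor of at least $e^{3m}$.

For a satisfiable formula we get $P(A)\le e^{-3}$, so a sample of total variation error $1/4$ lies outside $A$ with probability greater than $2/3$. In the other case of the gap problem, every point lies in $A$. A sample therefore distinguishes the two cases. So does an estimate of $Z$ with relative error $1/4$, because in the second case $Z\le e^{-2\lambda\delta_0m}$. Since we may take $B=21\lambda C_0d$, a running time of $e^{cB}\poly(k,d)$ contradicts Gap-ETH when $c$ is small enough.
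\end{proof}

\section{Background on Gaussian width and projection}\label{facts}

\textbf{(F1) Sudakov's inequality} \citep[Section 7.4]{vershynin}. An $r$-separated subset of a compact set $K$ has at most $\exp(Cw(K)^2/r^2)$ points. In particular, $K$ has an $r$-net of at most this size.

\medskip\noindent
\textbf{(F2) Talagrand's comparison inequality} (\citealp{talagrand}; \citealp[Sections 8.5--8.6]{vershynin}). Let $Y$ satisfy $\E e^{\ip\theta Y}\le e^{|\theta|^2/2}$ for all $\theta$. Let $A\ni0$ be a compact subset of the ball of radius $r$ about the origin. Then $\E h_A(Y)\le Cw(A)$, and
\[
\Pr\big(h_A(Y)>C(w(A)+tr)\big)\le2e^{-t^2}\qquad(t\ge0).
\]
Integrating this tail gives $\E e^{2h_A(Y)}\le\exp\big(C(1+w(A)+r^2)\big)$.

\medskip\noindent
\textbf{(F3) Gaussian shifts.} For every measurable set $A$, all $y,z\in\R^d$ and $s>0$,
\[
\Pr(y+sG\in A)\ge\Pr(z+sG\in A)^2\,e^{-|y-z|^2/s^2}.
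\]
This follows from the Cauchy--Schwarz inequality, since the likelihood ratio has second moment $e^{|y-z|^2/s^2}$.

\medskip\noindent
\textbf{(F4) The Frank--Wolfe method} \citep[Theorem 1]{jaggi}. Let $H$ be compact and convex, and let $z\in\R^d$. After $t\ge1$ linear optimizations over $H$ and $O(td)$ further operations, the method returns $U\in H$ with
\[
|U-z|^2\le\dist(z,H)^2+\frac{4\operatorname{diam}(H)^2}{t+2}.
\]

\end{document}
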